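# Classical Multidimensional Scaling Does Not Create Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusters in high-dimensional data are often assessed from a few coordinates computed by classical multidimensional scaling (MDS) or, equivalently, principal component analysis. The axes are fitted to the points being plotted, so the plot could in principle show structure that the population lacks. We prove that this does not happen for log-concave clusters. After the axes are rescaled, the plotted points of a cluster of size $n$ are within Wasserstein distance $n^{-c}$ of the law of a new observation projected on the same axes. The bound is uniform in the dimension, the covariance matrix and the other points in the dataset. It needs no eigengap, spiked model or independence of coordinates. As consequences, we find the sharp null threshold for the cluster index of MDS-based SigClust over all log-concave distributions, and an estimator of the number of clusters that asymptotically never overestimates and is consistent under separation. An example shows that nearly Gaussian projections alone do not prevent spurious clusters.

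**Keywords:** Cluster index; Dimension reduction; High-dimension low-sample size data; Log-concavity; Principal component scores

## 1. Introduction

A standard way to look for clusters is to plot the first few MDS coordinates, and then to judge by eye or by a test whether the points form one group or several. This uses the data twice, once to choose the axes and once to populate the plot. In high dimensions the danger is real. When the dimension is much larger than the sample size, a single Gaussian sample has projections of essentially any prescribed shape (Bickel, Kur, and Nadler 2018; Montanari and Zhou 2022). The question is whether the projection chosen by MDS can mislead in this way.

SigClust (Liu et al. 2008) compares the $k$-means cluster index with its distribution under one Gaussian cluster. Shen, Bhamidi, and Liu (2024) apply it to MDS coordinates, and prove validity for Gaussian data and one coordinate. They leave two problems open: a theory for non-Gaussian null distributions, and consistent estimation of the number of clusters. Both require knowing what MDS does to a general cluster. Other procedures avoid this issue by choosing the projection on a separate part of the sample (Guo and Shah 2023; Gassiat and Naulet 2026).

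The closest earlier results concern spiked models. Lee, Zou, and Wright (2010) showed that scores of new observations are shrunk relative to sample scores. Hellton and Thoresen (2017) and Jung (2017) showed that, under very strong spikes, sample scores are approximately scaled and rotated population scores. Abbe, Fan, and Wang (2022) and Zhong, Su, and Fan (2022) describe the entries of eigenvectors whose eigenvalues separate from the noise. Bloemendal et al. (2016) also treat nonseparated eigenvectors, for independent coordinates and a finite-rank perturbation of the identity covariance. For dependent coordinates, Ma and Misiakiewicz (2026) prove an optimal local law, and Chen and Lyu (2026) prove edge universality for the largest eigenvalue. These two papers require a regular spectrum and do not determine the shape of the plot. A clustering test needs more, because its null hypothesis places no restriction on the spectrum.

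This article shows that MDS overfits the scale of each axis but not the shape of a cluster. For a sample from any log-concave density, the rescaled scores have nearly the same distribution as the rescaled score of a new observation. This holds in every dimension, even if the sample eigenvectors estimate nothing, and even if arbitrary other points are added to the data. In particular, a mixture of $K$ log-concave clusters is plotted as a mixture of at most $K$ log-concave clusters, whatever their means and covariances.

The proof holds out a small block of observations. It shows that their scores are nearly given by a function from a low-dimensional space that does not depend on the block. Three ingredients have precedents. Proportionality between fitted and held-out quantities is familiar from regression (El Karoui et al. 2013). Our derivation of the Marchenko–Pastur equation from quadratic forms follows Bai and Zhou (2008). The cube-root estimate that replaces spectral regularity adapts an idea of Biane (1997).

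Section 2 sets up the problem and the procedures. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The eigenvalues of a symmetric matrix are $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$. For two probability measures, let

$$\mathcal W_2=\inf\,(\mathbb E\|\xi-\xi'\|^2)^{1/2},\qquad \mathcal W_b=\inf\,\mathbb E\min(\|\xi-\xi'\|,1),$$

where the infima run over couplings $(\xi,\xi')$.

An event holds *with high probability* (w.h.p.) if its failure probability is eventually smaller than any fixed negative power of the sample size. The required sample size may depend on quantities declared fixed. It never depends on the dimension or on any other feature of the distribution.

### 2.2. Multidimensional Scaling

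Let $x_1,\dots,x_N\in\mathbb R^d$ be the rows of $X$, with mean $\bar x$, and let $J=I-\mathbf 1\mathbf 1^T/N$. Classical MDS recovers $B=JXX^TJ$ from the Euclidean distances. It returns the $N\times r$ matrix $Y$ of leading eigenvectors of $B$, each multiplied by the square root of its eigenvalue. Throughout, $r$ is fixed and $d\ge r$.

Equivalently, let $(\lambda_j,u_j)$ be the ordered orthonormal eigenpairs of $S=\sum_i(x_i-\bar x)(x_i-\bar x)^T$, with ties broken arbitrarily. Then

$$Y_{ij}=f_j(x_i),\qquad f_j(x)=u_j^T(x-\bar x).$$

The *standardized plot* $\hat\nu$ is the empirical distribution of the points $\big(\sqrt{N/\lambda_j}\,f_j(x_i)\big)_{j\le r}$. It has mean zero and identity covariance.

### 2.3. Problem Formulation

Following Tibshirani, Walther, and Hastie (2001), we take a single cluster to be a log-concave distribution:

$$H_0:\ \text{the data are iid from a log-concave density on }\mathbb R^d.$$

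This class includes Gaussian distributions, uniform distributions on convex bodies and many skewed distributions. Log-concave measures, which may be supported on an affine subspace, are closed under affine maps and weak limits (Saumard and Wellner 2014).

Our main theorem uses only the following property.

**Condition Q.** The distribution $P$ has mean $\mu$ and nonsingular covariance $\Sigma$. For fixed constants $(\kappa_q)_{q\ge2}$ and $x\sim P$, the vector $\zeta=\Sigma^{-1/2}(x-\mu)$ satisfies

$$\|\zeta^TA\zeta-\operatorname{tr}A\|_{L^q}\le\kappa_q\|A\|_F\quad\text{for all matrices }A\text{ and all }q\ge2.$$

Every log-concave density satisfies Condition Q with universal constants. Indeed, Letwin (2026, Theorem 1.2) proved that $\operatorname{Var}(\zeta^TA\zeta)\le8\|A\|_F^2$ for isotropic log-concave $\zeta$ and symmetric $A$; see also Bizeul, Klartag, and Lehec (2026). Under a log-concave law, the $L^q$ norm of a quadratic polynomial is at most $Cq^2$ times its $L^2$ norm, with $C$ universal (Carbery and Wright 2001). Condition Q also holds when $\zeta$ has independent coordinates with uniformly bounded moments of each order.

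### 2.4. MDS-based SigClust for a Log-concave Null

For a probability measure $\nu$, let $e_k(\nu)^2$ be its optimal $k$-means cost. The cluster index of a data matrix is $CI_k=e_k^2/e_1^2$, evaluated at the empirical distribution of its rows. Define

$$T_k=\inf_{\Lambda\ne0}CI_k(Y\Lambda),$$

where $\Lambda$ ranges over matrices with $r$ rows. We reject $H_0$ if $T_k<k^{-2}-1/\log N$ for some $k\ge2$.

The statistic $T_k$ is a lower bound for the index of $Y$, of each column of $Y$, and of any discriminant projection. The validity result below therefore covers all the statistics of Shen, Bhamidi, and Liu (2024).

### 2.5. Estimating the Number of Clusters

Let $\mathcal M_k$ be the set of mixtures of at most $k$ log-concave measures. We estimate the number of clusters by

$$\hat K=\min\Big\{k:\ \inf_{\nu\in\mathcal M_k}\mathcal W_b(\hat\nu,\nu)\le1/\log N\Big\}.$$

Both procedures use only the distance matrix, and neither splits the sample.

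## 3. Theoretical Properties

The main result concerns one cluster inside an otherwise arbitrary dataset.

**Theorem 3.1 (MDS preserves the shape of a cluster).** *There is a constant $c=c(r)>0$ with the following property. Let $x_1,\dots,x_n$ be iid from a distribution $P$ satisfying Condition Q. Let $x_{n+1},\dots,x_N$, where $N\ge n$, be arbitrary points independent of $x_1,\dots,x_n$. Compute $f_1,\dots,f_r$ from all $N$ points, and put*

$$\hat\sigma_j^2=\frac1n\sum_{i\le n}f_j(x_i)^2,\qquad \sigma_j^2=\int f_j^2\,dP.$$

*Let $\hat Q$ be the empirical distribution of $(f_j(x_i)/\hat\sigma_j)_{j\le r}$ over $i\le n$. Let $Q$ be the image of $P$ under $x\mapsto(f_j(x)/\sigma_j)_{j\le r}$. Then, w.h.p. as $n\to\infty$, all $\hat\sigma_j$ are positive and*

$$\mathcal W_2(\hat Q,Q)\le n^{-c}.$$

*This holds uniformly in $d$, $N$, $P$ and the additional points.*

**Remark 1.** The rescaling is necessary. For standard Gaussian data with $N=n$, the ratio $\hat\sigma_1/\sigma_1$ is about $1+\sqrt{d/n}$. The theorem says that these $r$ ratios account for all first-order overfitting in the plot of a cluster.

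**Remark 2.** Neither $u_j$ nor $Q$ has to converge. Whatever axes the data select, $Q$ is an affine image of $P$. It is therefore Gaussian if $P$ is Gaussian, and log-concave if $P$ is log-concave.

Because the additional points are arbitrary, the theorem can be applied to each component of a mixture in turn.

**Corollary 3.2.** *Fix $K$. Suppose that the data consist of $K$ independent groups, and that group $a$ is an iid sample of size $n_a\ge n$ from a log-concave density $P_a$. Then w.h.p. there are affine images $Q_a$ of $P_a$ such that*

$$\mathcal W_2\Big(\hat\nu,\ \sum_a\frac{n_a}{N}Q_a\Big)\le\sqrt r\,n^{-c}.$$

The mixture itself need not satisfy Condition Q, and different groups may be inflated by very different factors.

Next we determine how small the cluster index can be under $H_0$. The population constant $k^{-2}$ is due to Tibshirani, Walther, and Hastie (2001). The new point is that fitting the axes does not lower it, in any dimension.

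**Theorem 3.3 (Sharp null threshold).** *Under $H_0$, w.h.p.*

$$T_k\ge k^{-2}-2N^{-c}\quad\text{for all }k\ge2.$$

*Hence the size of the test in Section 2.4 tends to zero, uniformly over all dimensions and all log-concave densities. Conversely, for any sequence $d=d_N\ge r$, there are log-concave densities for which $CI_k(Y)\to k^{-2}$ in probability for each fixed $k$.*

The last result concerns the number of clusters.

**Theorem 3.4.** *Fix $K$, and let the data be iid from a mixture of $K$ log-concave densities with means $\mu_a$ and covariances $\Sigma_a$.*

*(i) With no further assumption, $\hat K\le K$ w.h.p.*

*(ii) Fix $\varepsilon,\pi_0>0$ and $R\ge1$. Suppose that $2\le K\le r+1$, all weights are at least $\pi_0$, and $\Delta\le\|\mu_a-\mu_b\|\le R\Delta$ for $a\ne b$, where*

$$\Delta^2\ge N^\varepsilon\omega,\qquad \omega=\max_{a,b}\Big(\|\Sigma_a\|+\frac{\|\Sigma_a\|_F}{\sqrt N}+\frac{|\operatorname{tr}\Sigma_a-\operatorname{tr}\Sigma_b|}{N}\Big).$$

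*Then $\mathbb P(\hat K=K)\to1$. Also $T_K\to0$ in probability, so the test has power tending to one.*

Since $K$ is unknown, one usually retains more axes than the signal requires. Part (i) guarantees that the surplus axes do not add clusters.

## 4. Examples

### 4.1. Gaussian and Uniform Clusters

For a single Gaussian cluster with any covariance, Theorem 3.1 shows that $\hat\nu$ is close to $N(0,I_r)$. For a Gaussian mixture with unequal covariances, each component is plotted as a Gaussian, whether or not MDS separates the components.

A Gaussian reference distribution is nevertheless not conservative under $H_0$. For $r=1$ its cluster index $CI_2$ converges to $1-2/\pi\approx0.363$. The example proving the converse in Theorem 3.3 is a uniform variable with small noise, and its index converges to $1/4$. Gaussian calibration rejects this single cluster with probability tending to one.

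### 4.2. Sensitivity to Condition Q

Condition Q cannot be replaced by approximate normality of low-dimensional projections.

**Proposition 4.1.** *For all large $N$ there is a distribution $P_N$ such that every linear image of $P_N$ of dimension at most $N$ is within total variation distance $1/N$ of a Gaussian. Yet for an iid sample of size $N$ and $r=1$,*

$$\mathcal W_2\big(\hat\nu,\tfrac12\delta_{-1}+\tfrac12\delta_1\big)\to0\quad\text{in probability}.$$

Here MDS displays two perfect clusters, although every one-dimensional projection of the population is nearly Gaussian. The cause is a slight dependence of the noise level on one coordinate.

## 5. Discussion

For log-concave clusters, a classical MDS plot shows an affine image of each cluster's population. This addresses the non-Gaussian null problem of Shen, Bhamidi, and Liu (2024) in all dimensions, and gives a consistent estimator of the number of clusters.

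Several limitations remain:

- The exponent $c$ is very small, so the results are asymptotic. We report no numerical study.
- The threshold $k^{-2}$ is sharp to first order, but we do not give an exact level-$\alpha$ calibration.
- The estimator $\hat K$ differs from the minimum $p$-value rule of Shen, Bhamidi, and Liu. We claim neither an efficient algorithm for it nor optimality of the separation condition.
- Only Euclidean dissimilarities are covered.

## Appendix: Proofs

### A.1. Preliminaries

In Sections A.1–A.5 we condition on the additional points. Put $p=d+1$ and

$$Z(x)=\big(1,\ \Sigma^{-1/2}(x-\mu)\big)\in\mathbb R^p,\qquad Z_i=Z(x_i).$$

Let $Z$ be the matrix with rows $Z_1^T,\dots,Z_n^T$, and $Z_H$ its submatrix with rows in $H$. Condition Q applied to rank-one matrices bounds the moments of linear forms. It follows that, for distinct $i,i'\le n$ and deterministic complex $A$,

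$$\mathbb EZ_iZ_i^T=I,\qquad \|Z_i^TAZ_i-\operatorname{tr}A\|_{L^q}+\|Z_i^TAZ_{i'}\|_{L^q}+\big\|\,\|AZ_i\|\,\big\|_{L^q}\le C_q\|A\|_F.\tag{1}$$

We use the standard notation $a\prec b$, or $a=O_\prec(b)$, to mean that $|a|\le n^\varepsilon b$ w.h.p. for every fixed $\varepsilon>0$. Polynomially many such bounds hold simultaneously. A bound for deterministic matrices also applies, by conditioning, to matrices independent of the rows involved. In these sections $k$ denotes an integer with $2\le k\le r+1$.

**Lemma A.1.** *Let $H\subset\{1,\dots,n\}$ have $m$ elements. For deterministic $A$, and a deterministic orthogonal projection $\Pi$ of rank $q\le m$,*

- *(a) $\|Z_HA\|\prec\sqrt m\,\|A\|+\|A\|_F$;*
- *(b) $\|Z_HAZ_H^T-(\operatorname{tr}A)I\|\prec m\|A\|+\sqrt m\,\|A\|_F$;*
- *(c) $\|\Pi(Z_H^TZ_H/m-I)\Pi\|\prec\sqrt{q/m}$.*

*Proof.* We may take $A$ real. Suppose first that its rank is at most $n^2$. Truncate $A^TZ_i$ at norm $n^\varepsilon\|A\|_F$. By (1), this changes nothing w.h.p., and it changes the second-moment matrix by less than any negative power of $n$ times $\|A\|_F^2$. The matrix Bernstein inequality (Tropp 2012) gives

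$$\|A^T(Z_H^TZ_H-mI)A\|\prec\sqrt m\,\|A\|\,\|A\|_F+\|A\|_F^2 .$$

This proves (c), and (a) for such $A$.

For general $A$, remove the $n^2$ largest singular values. The remainder $A'$ has $\|A'\|\le\|A\|_F/n$. By (1), every entry of $Z_HA'A'^TZ_H^T-\|A'\|_F^2I$ is $O_\prec(\|A\|_F^2/n)$. Hence $\|Z_HA'\|\prec\|A\|_F$, which completes (a).

In (b), the diagonal is controlled by (1). The off-diagonal part is four times the average, over all subsets $I\subset H$, of the block $Z_IAZ_{H\setminus I}^T$ padded with zeros. Applying (a) twice gives

$$\|Z_IAZ_{H\setminus I}^T\|\prec\sqrt m\,\|AZ_{H\setminus I}^T\|+\|AZ_{H\setminus I}^T\|_F\prec m\|A\|+\sqrt m\,\|A\|_F.\tag{2}$$

By (1), the left side has $L^q$ norm at most $C_qn\|A\|_F$ for every $q$. Therefore (2) also holds in every $L^q$, up to a factor $n^\varepsilon$. The inequalities of Minkowski and Markov finish the proof. ∎

For a nonzero matrix $\Theta\succeq0$, define

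$$s(\Theta)=\max\big(\|\Theta\|,\ \|\Theta\|_F/\sqrt n\big).$$

**Lemma A.2.** *There is a deterministic sequence $2\le L=n^{o(1)}$ such that, for deterministic $\Theta$, w.h.p.*

$$\lambda_1(Z\Theta Z^T)<\operatorname{tr}\Theta+Ln\,s(\Theta).$$

*If the $k$ largest eigenvalues of $\Theta$ are equal, then also w.h.p.*

$$\lambda_k(Z\Theta Z^T)>\operatorname{tr}\Theta+n\,s(\Theta)/L.$$

*Proof.* Our bounds are uniform, so by a diagonal argument it suffices to treat $L=n^\varepsilon$ for each fixed $\varepsilon\in(0,1/4)$. Normalize $s(\Theta)=1$, and put

$$W=\big(Z\Theta Z^T-(\operatorname{tr}\Theta)I\big)/n,\qquad h=\|\Theta\|_F/\sqrt n.$$

Lemma A.1(b) gives $\|W\|\prec1$, which is the first claim. For the second we prove two lower bounds.

By (1), $\operatorname{tr}W\prec\sqrt n$. Rosenthal's inequality, applied first conditionally on $Z_i$ and then to $\sum_i\|\Theta Z_i\|^2$, shows that w.h.p.

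$$\operatorname{tr}W^2\ge n^{-2}\sum_{i\ne i'}(Z_i^T\Theta Z_{i'})^2\ge nh^2/2 .$$

On the other hand,

$$\operatorname{tr}W^2\le\|W\|\,\|W\|_1\le\|W\|\big(2k\|W\|+2n\lambda_k(W)_++|\operatorname{tr}W|\big).$$

Consequently

$$h^2\prec\lambda_k(W)_++n^{-1/2}.\tag{3}$$

Next, let $\Pi$ project onto $k$ leading eigenvectors of $\Theta$. Let $\Theta'$ be $\Theta$ with its $n$ largest eigenvalues set to zero. Then

$$\Theta\succeq\|\Theta\|\Pi+\Theta',\qquad \|\Theta'\|\le h,\qquad \operatorname{tr}(\Theta-\Theta')\le nh.$$

Lemma A.1(b) and (c) give

$$\lambda_k(W)\ge\|\Theta\|/2-O_\prec(h).\tag{4}$$

If $h\ge n^{-\varepsilon/3}$, then (3) gives $\lambda_k(W)>n^{-\varepsilon}$ w.h.p. Otherwise $\|\Theta\|=1$, and (4) gives the same conclusion. ∎

### A.2. Reduction to a Deterministic Covariance

Fix $j\le r$ and let $k=j+1$. Write $f_j(x)=w^TZ(x)$, and let $y=Zw$ be the vector of scores of the cluster. The next lemma absorbs $\Sigma$, the centering, the additional points and the random eigenvalue into one matrix from a short deterministic list.

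**Lemma A.3.** *There is a deterministic set of at most $n^4$ matrices $\Gamma\succeq0$, each with a kernel of dimension $k-1$ and with*

$$n\,s(\Gamma)/L\le1-\operatorname{tr}\Gamma\le Ln\,s(\Gamma),\tag{5}$$

*such that w.h.p. one of them satisfies $\lambda_k(Z\Gamma Z^T)\le1$ and*

$$w=w_0+\Gamma Z^Ty+e,\qquad w_0\in\ker\Gamma,\qquad \|e\|+\|Ze\|\prec\frac{\|w\|+s(\Gamma)\sqrt n\,\|y\|}{n}.\tag{6}$$

*Proof.* **Step 1: a matrix pencil.** Put $\Omega=\operatorname{diag}(0,\Sigma^{-1})$ and

$$C(t)=\sum_{i>n}Z_iZ_i^T-t\Omega,\qquad M(t)=C(t)+Z^TZ.$$

Identify an affine function $f(x)=u^T(x-\bar x)+b$ with its coefficient vector in the coordinates $Z(x)$. The quadratic form of $M(t)$ is then

$$\sum_{i\le N}f(x_i)^2-t\|u\|^2=u^T(S-tI)u+Nb^2 .$$

Thus $M(\lambda_j)w=0$. By Sylvester's law of inertia, $\lambda_k(M(\lambda_j))=0$. Both $C(t)$ and $M(t)$ are nonincreasing in $t$.

Let $c_a(t)=\lambda_a(C(t))$. We have $c_k(0)\ge0$. Also $c_k(t)\to-\infty$ as $t\to\infty$, since $\Omega$ has a one-dimensional kernel. Let $t_0$ be the largest zero of $c_k$.

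For $t>t_0$, let $\Pi_t$ project onto eigenvectors of $C(t)$ with indices $a\ge k$. Define $\Gamma_t$ to be $-C(t)^{-1}$ on the range of $\Pi_t$ and zero on its orthogonal complement. Put

$$D(t)=1-\operatorname{tr}\Gamma_t,\qquad s(t)=s(\Gamma_t).$$

These functions are continuous, $D$ is nondecreasing, and $s$ is nonincreasing. We have $D<0$ near $t_0$, while $D\to1$ and $s\to0$ at infinity.

Choose $t_-<t_+$ at which $D/(ns)$ equals $1/L$ and $L$, respectively. Then (5) holds for every $\Gamma_t$ with $t\in[t_-,t_+]$. Moreover $s(t_-)\le L^2s(t_+)$, because $D(t_-)\le D(t_+)$.

**Step 2: locating the eigenvalue.** The compression of $M(t)$ to the range of $\Pi_t$ is congruent to $\Gamma_t^{1/2}Z^TZ\Gamma_t^{1/2}-I$ on that space. Its positive eigenvalues therefore correspond to the eigenvalues of $Z\Gamma_tZ^T$ above $1$. By Lemma A.2, the compression is w.h.p. negative definite at $t_+$. Hence $\lambda_k(M(t_+))<0$.

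At $t_-$, lower the first $k-1$ eigenvalues of $C(t_-)$ to $c_k(t_-)$, and call the result $-\hat\Gamma^{-1}$. The $k$ largest eigenvalues of $\hat\Gamma$ are equal, and $\hat\Gamma\succeq\Gamma_{t_-}$. Lemma A.2 gives, w.h.p.,

$$\lambda_k(Z\hat\Gamma Z^T)>\operatorname{tr}\Gamma_{t_-}+ns(t_-)/L=1.$$

Hence $\lambda_k(M(t_-))>0$. We conclude that $\lambda_j\in(t_-,t_+)$ w.h.p.

For $t\ge\lambda_j$, the matrix $M(t)$ has at most $k-1$ positive eigenvalues. So does its compression, and thus $\lambda_k(Z\Gamma_tZ^T)\le1$.

**Step 3: discretization.** Put $\beta=1/s(t_-)$ and $A(t)=(\mathrm i\beta-C(t))^{-1}$. Then $A'=-A\Omega A$, so

$$\|A'(t)\|_1\le\operatorname{tr}\big[\Omega(\beta^2+C(t)^2)^{-1}\big]=-\frac1\beta\,\frac d{dt}\operatorname{tr}\arctan\frac{C(t)}\beta .$$

Integrate, and use $(\beta^2+x^2)^{-1}\le x^{-2}$ for the indices $a\ge k$:

$$\int_{t_-}^{t_+}\|A'\|_1\le\sum_a\int_{c_a(t_+)}^{c_a(t_-)}\frac{dx}{\beta^2+x^2}\le\frac{k\pi}\beta+D(t_+)-D(t_-)\le(k\pi L^2+nL)\,s(t_+).$$

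We can therefore cut $[t_-,t_+]$ into at most $n^4$ deterministic cells, on each of which $\int\|A'\|_1\le n^{-2}s(t_+)$. Our set consists of the matrices $\Gamma_t$ at their right endpoints.

Let $t$ be the right endpoint of the cell containing $\lambda_j$, and put $O=\Pi_t+\mathrm i\beta\Gamma_t$. Then $\|O\|\le2$ and $OA(t)=\Gamma_t$. The equation $M(\lambda_j)w=0$ reads $w=A(\lambda_j)(\mathrm i\beta w+Z^Ty)$. Therefore

$$e:=\Pi_tw-\Gamma_tZ^Ty=\Psi\,(\mathrm i\beta w+Z^Ty),\qquad \Psi=-\int_{\lambda_j}^tOA'(x)\,dx .$$

For a deterministic matrix $A_0$, the singular value decomposition and (1) bound the $L^q$ norms of

$$n^{-1/2}\|ZA_0\|,\qquad n^{-1/2}\|A_0Z^T\|,\qquad n^{-1}\|ZA_0Z^T\|$$

by $C_q\|A_0\|_1$. Apply this to $OA'(x)$, integrate over each whole cell, and take a union bound over cells. We obtain

$$\|\Psi\|+n^{-1/2}\|Z\Psi\|+n^{-1/2}\|\Psi Z^T\|+n^{-1}\|Z\Psi Z^T\|\prec n^{-2}s(t).$$

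Since $\beta s(t)\le1$, this proves (6) with $w_0=(I-\Pi_t)w$. ∎

### A.3. Few Eigenvalues Lie Near the Top

From now on, set

$$\delta=n^{-1/490},\qquad \eta=\delta^{35}=n^{-1/14},\qquad m=\lceil\delta\eta n\rceil,\qquad \ell=n-m.$$

Fix $T\subset\{1,\dots,n\}$ of size $\ell$, and a deterministic $\Theta\succeq0$ with $s(\Theta)=1$. Let $\theta_a$ be its eigenvalues and $\tau$ its trace. For $\operatorname{Im}z>0$, define

$$W=\frac{Z_T\Theta Z_T^T-\tau I}\ell,\qquad G=(z-W)^{-1},\qquad g=\frac{\operatorname{tr}G}\ell,$$

$$U=\frac{\Theta Z_T^T}\ell,\qquad V=\frac\Theta\ell+UGU^T,\qquad F=z-\operatorname{tr}(UGU^T).$$

We always have $\operatorname{Im}F\ge\operatorname{Im}z$. Lemma A.1(a) gives $\|U\|^2\prec1/n$.

**Lemma A.4.** *Let $E\in[1/L,2L]$ be deterministic, and take $z=E+\mathrm i\eta$. Then $\operatorname{Re}F\ge1/(3L)$ w.h.p., $|F|\prec1$, and $|g-1/F|\prec\eta^4$. On the event $\lambda_k(W)\le E$, we also have*

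$$\|G\|_F^2\prec n\delta^5/\eta .$$

*Proof.* **Step 1: an equation for $F$.** Let $z$ range over

$$\mathcal D=\{|\operatorname{Re}z-E|\le2,\ \eta/2\le\operatorname{Im}z\le2\},$$

and put $\xi=z+\tau/\ell$. Then

$$V=\frac\xi\ell\,\Theta^{1/2}\Big(\xi-\frac1\ell\Theta^{1/2}Z_T^TZ_T\Theta^{1/2}\Big)^{-1}\Theta^{1/2},\qquad F=\xi-\operatorname{tr}V.$$

Let $V_i$ be the same matrix with row $i$ of $Z_T$ deleted, keeping $\ell$ and $\xi$ unchanged. The Schur complement and Sherman–Morrison formulas give

$$\frac1{G_{ii}}=\xi-Z_i^TV_iZ_i,\qquad V-V_i=G_{ii}V_iZ_iZ_i^TV_i,\qquad V-\frac\Theta\ell=\frac1\ell\sum_{i\in T}G_{ii}\,\Theta Z_iZ_i^TV_i.\tag{7}$$

Since $\|G\|\le2/\eta$ and $n^{-1/2}=\eta^7$, both $\|V\|_F$ and $\|V_i\|_F$ are $O_\prec(\eta^6)$. By (1) and (7), $\|V-V_i\|_1\prec\eta^{11}$ and $|1/G_{ii}-F|\prec\eta^6$. Hence

$$|G_{ii}-1/F|\prec\eta^4,\qquad |g-1/F|\prec\eta^4.\tag{8}$$

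For deterministic $\Lambda$ with $\|\Lambda\|\le1$, we have

$$Z_i^TV_i\Lambda\Theta Z_i=\operatorname{tr}(\Lambda\Theta V)+O_\prec(\eta^6),\qquad |\operatorname{tr}(\Lambda\Theta V)|\prec1/\eta.$$

The last identity in (7) therefore yields, for any deterministic $\Lambda$,

$$\operatorname{tr}\big[\Lambda(V-\Theta/\ell)\big]=\operatorname{tr}(\Lambda\Theta V)/F+O_\prec(\eta^3\|\Lambda\|).\tag{9}$$

Take $\Lambda=f(f-\Theta)^{-1}$, where $\operatorname{Im}f\ge\eta/2$ and $|f|\le n$. Then $\|\Lambda\|\le3/\eta$. On the event $\|U\|\le1$, the terms of (8) and (9) are $n^{O(1)}$-Lipschitz in $(z,f)$. This holds uniformly in $p$, because $UGU^T$ has rank at most $n$ and $\operatorname{tr}\Theta^2\le n$.

By a polynomial net, (8) and (9) hold simultaneously for all these $(z,f)$, with error $O_\prec(\eta^2)$ in (9). We may thus put $f=F(z)$. Then $\Lambda(I-\Theta/F)=I$, and (9) becomes

$$z=\Phi(F(z))+O_\prec(\eta^2)\ \text{ on }\mathcal D,\qquad \Phi(f)=f+\frac1\ell\sum_a\frac{\theta_a^2}{f-\theta_a}.\tag{10}$$

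**Step 2: regularity.** Let $z=x+\mathrm i\eta$ with $E\le x\le E+1$. Put

$$\alpha_a=\frac{\theta_a^2}{\ell|F-\theta_a|^2},\qquad \alpha=\sum_a\alpha_a,$$

so that $\Phi(F)=F+\sum_a\alpha_a(\bar F-\theta_a)$.

The imaginary part of (10) gives $(1-\alpha)\operatorname{Im}F>0$, so $\alpha<1$. The real part gives $(1+\alpha)\operatorname{Re}F\ge E-O_\prec(\eta^2)$, so $\operatorname{Re}F\ge1/(3L)$. Cauchy–Schwarz gives $|\Phi(F)-F|\le\sqrt2$, so $|F|\prec1$.

With $\vartheta_a=\arg(F-\theta_a)$, we have

$$\operatorname{Re}\Phi'(F)=1-\alpha+2\sum_a\alpha_a\sin^2\vartheta_a\ge\min_a\sin^2\vartheta_a\ge\frac{(\operatorname{Im}F)^2}{(|F|+1)^2}.$$

The error in (10) is analytic in $z$. Cauchy's estimate therefore gives $\Phi'(F)F'=1+O_\prec(\eta)$. It follows that, uniformly on the segment,

$$\Big|\frac d{dx}(\operatorname{Im}F)^3\Big|\le3(\operatorname{Im}F)^2|F'|\prec1.\tag{11}$$

**Step 3: the top of the spectrum.** Suppose that $\lambda_k(W)\le E$. At $x=E+\eta^{3/7}$, the spectral decomposition gives

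$$|\operatorname{Im}g|\le\eta^{1/7}+k/(\ell\eta).$$

By (8), $\operatorname{Im}F\prec\eta^{1/7}$ at this point. By (11), the same bound holds at $x=E$. Using (8) and $|F|\ge1/(3L)$, we get $|\operatorname{Im}g(E+\mathrm i\eta)|\prec\eta^{1/7}=\delta^5$. Finally, $\|G\|_F^2=\ell|\operatorname{Im}g|/\eta$. ∎

### A.4. Holding Out a Block

A *block* is one of the $n$ cyclic intervals $H\subset\{1,\dots,n\}$ of length $m$. Its complement is denoted by $T$.

For $\Gamma$ in the set of Lemma A.3, put

$$s=s(\Gamma),\qquad \Theta=\Gamma/s,\qquad E=\frac{1-\operatorname{tr}\Gamma}{s\ell}.$$

By (5), $E\in[1/L,2L]$. We use the notation of Section A.3 at $z=E+\mathrm i\eta$. All probabilistic bounds below hold simultaneously over $\Gamma$ and $H$, so they apply to the random $\Gamma$ selected by Lemma A.3.

For that $\Gamma$, put $v=s\ell y$. Rescale $w$, and with it $y$ and $v$, by a positive constant so that

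$$\|w\|+\|v\|/\sqrt n=1.$$

Then (6) becomes

$$w=w_0+\Theta Z^Tv/\ell+e,\qquad Zw=(E+\tau/\ell)\,v,\qquad \|e\|+\|Ze\|\prec1/n.\tag{12}$$

**Lemma A.5.** *For each $\Gamma$ and $H$ there is a subspace $\mathcal L(\Gamma,H)\subset\mathbb R^p$, determined by $Z_T$, with the following property. For the selected $\Gamma$, w.h.p. there is a number $\varphi\ge1/(3L)$ such that, for every block $H$, we have $\dim\mathcal L(\Gamma,H)\prec\delta^2m$, and some $w^H\in\mathcal L(\Gamma,H)$ satisfies*

$$\|w-w^H\|+\frac{\|\varphi v_H-Z_Hw^H\|}{\sqrt m}\prec\delta\Big(1+\frac{\|v_H\|}{\sqrt m}\Big).$$

*Proof.* Since $\lambda_k(Z\Gamma Z^T)\le1$, interlacing gives $\lambda_k(W)\le E$. Lemma A.4 then yields

$$\eta\|G\|_F\prec\delta^2\sqrt m,\qquad m\|V\|+\sqrt m\,\|V\|_F\prec\delta.\tag{13}$$

Let $\Pi$ be the spectral projection of $W$ for the eigenvalues within distance $\eta/\delta$ of $z$. Then

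$$\operatorname{rank}\Pi\le(\eta/\delta)^2\|G\|_F^2\prec\delta^2m,\qquad \eta\|G(I-\Pi)\|\le\delta.\tag{14}$$

Multiplying the first equation of (12) by $Z_T$ and solving for $v_T$ gives

$$v_T=G\big(Z_Tw_0+U^TZ_H^Tv_H+Z_Te+\mathrm i\eta v_T\big).$$

Substituting this back into (12), we obtain

$$w=\tilde w+VZ_H^Tv_H+\rho,\tag{15}$$

where

$$\tilde w=(I+UGZ_T)w_0+\mathrm i\eta\,UG\Pi v_T,\qquad \rho=\mathrm i\eta\,UG(I-\Pi)v_T+e+UGZ_Te.$$

Let $\mathcal L(\Gamma,H)$ consist of the real parts of all vectors in the complex span of $(I+UGZ_T)\ker\Gamma$ and the range of $UG\Pi$. It is determined by $Z_T$, and its dimension is at most $2(k+\operatorname{rank}\Pi)$. It contains $w^H:=\operatorname{Re}\tilde w$.

Multiplying (15) by $Z_H$ and using $F=z+\tau/\ell-\operatorname{tr}V$ gives

$$Fv_H-Z_H\tilde w=\mathrm i\eta v_H+\big(Z_HVZ_H^T-(\operatorname{tr}V)I\big)v_H+Z_H\rho.\tag{16}$$

For fixed $\Gamma$, the matrices $U,G,V,\Pi$ are independent of $Z_H$. Lemma A.1, together with (13) and (14), gives

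$$\|Z_HVZ_H^T-(\operatorname{tr}V)I\|\prec\delta,\qquad \|VZ_H^T\|\prec\delta/\sqrt m,$$

$$\eta\|Z_HUG(I-\Pi)\|\prec\delta\sqrt{m/n},\qquad \|Z_HU\|\prec1.$$

These are operator-norm bounds, so they apply to the data-dependent vectors $v$ and $e$. Since $\|v_T\|\le\sqrt n$, we get $\|\rho\|\prec\delta$ and $\|Z_H\rho\|\prec\delta\sqrt m$. Taking real parts in (15) and (16) proves the claim with $\operatorname{Re}F$ in place of $\varphi$.

It remains to compare $F$ across blocks. The matrices $W$ are $\ell\times\ell$ principal submatrices of one $n\times n$ matrix. Their eigenvalue counting functions therefore differ by at most $m$. Integration by parts shows that their values of $g$ differ by at most $\pi m/(\ell\eta)=O(\delta)$. By Lemma A.4, their values of $F$ differ by $O_\prec(\delta)$. We may thus take $\varphi$ to be $\operatorname{Re}F$ for the first block. ∎

### A.5. Proof of Theorem 3.1

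We need a uniform law of large numbers on a small subspace. For an $r\times p$ matrix $A$, let $\mu_A$ be the law of $AZ_1$. Let $\hat\mu_A$ be the empirical distribution of $AZ_i$ over a fixed block $H$.

**Lemma A.6.** *There is $c_1=c_1(r)>0$ such that, for a deterministic subspace $\mathcal L$ of dimension at most $\delta m$, w.h.p.*

$$\mathcal W_2(\hat\mu_A,\mu_A)\le n^{-c_1}\|A\|_F\quad\text{for all }A\text{ with rows in }\mathcal L.$$

*Proof.* Assume $\|A\|_F\le1$, and put $h=m^{-1/(2r+2)}$. Partition $[-1/h,1/h]^r$ into $O(h^{-2r})$ cubes of side at most $h$. Matching mass within cubes gives

$$\mathbb E\,\mathcal W_b(\hat\mu_A,\mu_A)\le C(h+h^{-r}m^{-1/2})=2Ch.$$

Changing one observation changes this distance by at most $1/m$. By the bounded differences inequality, it exceeds its mean by $\delta^{1/3}$ with probability at most $\exp(-2m\delta^{2/3})$. This permits a union bound over a $\delta$-net of the matrices $A$, which has at most $(3/\delta)^{r\delta m}$ elements.

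By Lemma A.1(c), moving $A$ by $\delta$ moves each measure by at most $2\delta$. By the same lemma, the second moments of the two measures differ by $O_\prec(\sqrt\delta)$. Put $a=C'(h+\delta^{1/3})$. Then w.h.p. every $A$ admits a coupling $\xi\sim\hat\mu_A$, $\xi'\sim\mu_A$ with

$$\mathbb E\min(\|\xi-\xi'\|,1)\le a,\qquad \mathbb E\|\xi\|^2-\mathbb E\|\xi'\|^2\le a.$$

Let $b^2=\mathbb E\|\xi-\xi'\|^2$. The event $\|\xi-\xi'\|>\sqrt a$ has probability at most $\sqrt a$, and $\mathbb E\|\xi'\|^4$ is bounded by (1). Hölder's inequality gives

$$b^2=\mathbb E\|\xi\|^2-\mathbb E\|\xi'\|^2+2\,\mathbb E\langle\xi',\xi'-\xi\rangle\le a+2\sqrt a+Ca^{1/8}b .$$

Hence $b=O(a^{1/8})$. ∎

*Proof of Theorem 3.1.* Apply Lemma A.5 for each $j\le r$, obtaining $\Gamma_j,w_j,v_j,\varphi_j$ and $w_j^H$. For a fixed tuple $(\Gamma_1,\dots,\Gamma_r)$ and a fixed block $H$, the space $\sum_j\mathcal L(\Gamma_j,H)$ is independent of $Z_H$. Lemma A.6 applies to it conditionally on $Z_T$, whenever its dimension is at most $\delta m$. There are at most $n^{4r+1}$ choices of tuple and block. The conclusion of Lemma A.6 therefore holds w.h.p. for the selected tuple and all blocks.

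Let $\mu^H$ be the empirical distribution of $(\varphi_jv_{j,i})_{j\le r}$ over $i\in H$. Let $\mu^*$ be the image of $P$ under $x\mapsto(w_j^TZ(x))_{j\le r}$. Pass from $\mu^H$ to the empirical distribution of $(Z_i^Tw_j^H)_j$, then to its population version, and then to $\mu^*$. Lemmas A.5 and A.6 give

$$\mathcal W_2(\mu^H,\mu^*)\prec(\delta+n^{-c_1})\Big(1+\sum_j\frac{\|v_{j,H}\|}{\sqrt m}\Big).$$

Every index lies in exactly $m$ blocks. Hence the average of the $\mu^H$ is the corresponding empirical distribution $\bar\mu$ over all $i\le n$. Likewise, the average of $\|v_{j,H}\|^2/m$ is $\|v_j\|^2/n\le1$. Convexity of $\mathcal W_2^2$ yields

$$\mathcal W_2(\bar\mu,\mu^*)\prec\delta+n^{-c_1}.$$

The $j$th marginals of these measures have root mean squares $\varphi_j\|v_j\|/\sqrt n$ and $\|w_j\|$. These numbers differ by at most $\mathcal W_2(\bar\mu,\mu^*)$, and the larger is at least $1/(6L)$. Both are therefore at least $1/(7L)$ w.h.p.

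Dividing each coordinate by its own root mean square thus increases the distance by a factor $O(L)$. This operation turns $\bar\mu$ into $\hat Q$ and $\mu^*$ into $Q$. The theorem follows with any $c<\min(c_1,1/490)$. ∎

### A.6. Proofs of the Remaining Results

*Proof of Corollary 3.2.* Apply Theorem 3.1 to group $a$, with the other groups as the additional points. Let $\hat\sigma_{aj}$ be the resulting sample scales. Multiply coordinate $j$ of both measures by $b_{aj}=\hat\sigma_{aj}\sqrt{N/\lambda_j}$. The first measure becomes group $a$'s part of $\hat\nu$, and we call the second $Q_a$.

We have $\sum_a(n_a/N)b_{aj}^2=1$ for each $j$. By convexity, the squared distance in the corollary is at most

$$\sum_a\frac{n_a}N\max_jb_{aj}^2\;n^{-2c}\le rn^{-2c}.\qquad∎$$

*Proof of Theorem 3.3.* Tibshirani, Walther, and Hastie (2001, Theorem 1) proved that the uniform distribution minimizes $e_k^2/e_1^2$ among log-concave distributions on the line. Thus $e_k^2\ge e_1^2/k^2$ for these distributions. The same inequality holds in any dimension, since the $k$-means cost is at least the sum of the optimal costs of the coordinate marginals.

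Put $\epsilon=N^{-c}$. Theorem 3.1 with $n=N$ gives $\mathcal W_2(\hat\nu,Q)\le\epsilon$ for a log-concave $Q$. Up to scale, the rows of $Y\Lambda$ have the distribution $\hat\nu'$ obtained from $\hat\nu$ by a linear map of Frobenius norm one. Let $Q'$ be the image of $Q$ under the same map.

Then $e_1(\hat\nu')=1$ and $\mathcal W_2(\hat\nu',Q')\le\epsilon$. Each $e_k$ is $1$-Lipschitz for $\mathcal W_2$, so

$$e_k(\hat\nu')\ge e_1(Q')/k-\epsilon\ge1/k-2\epsilon .$$

For $k\ge2$ this gives $CI_k(Y\Lambda)\ge k^{-2}-2\epsilon$.

For the converse, let the first coordinate be uniform on $[0,1]$, and let the others be independent $N(0,1/(Nd))$ variables. The mean squared distance of the data from the first axis is $o_P(1)$. By the optimality of principal components, so is their mean squared distance from the fitted $r$-dimensional affine subspace. Thus the rows of $Y$ are isometric to a configuration within $\mathcal W_2$ distance $o_P(1)$ of the uniform distribution on a segment. That distribution has index $k^{-2}$. ∎

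*Proof of Theorem 3.4.* Condition on the component labels.

(i) Groups with fewer than $\sqrt N$ points have total mass at most $K/\sqrt N$. Apply the proof of Corollary 3.2 to the other groups. W.h.p., $\hat\nu$ is then within $\mathcal W_b$ distance $K/\sqrt N+\sqrt r\,N^{-c/2}$ of $\mathcal M_K$. This is eventually below $1/\log N$.

(ii) Translate so that $\mu_1=0$. Write $X=M+\Xi$, where the rows of $M$ are the component means, and put $\tau=\operatorname{tr}\Sigma_1$. Apply Lemma A.1(b) within groups and the argument for (2) between groups. This gives $\|\Xi\Xi^T-\tau I\|\prec N\omega$. Also $\mathbb E\|\Xi M^T\|_F^2\le N^2R^2\Delta^2\omega$. Hence

$$\|B-\tau J-JMM^TJ\|=o_P(N\Delta^2).$$

The matrix $JM$ has rank at most $K-1\le r$. By Weyl's inequality on $\mathbf 1^\perp$, all unit vectors $u$ orthogonal to $\mathbf 1$ and to the columns of $Y$ satisfy $u^T(B-\tau J)u\le o_P(N\Delta^2)$. They therefore satisfy $\|M^TJu\|^2=o_P(N\Delta^2)$, uniformly in $u$.

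Let $\tilde Y$ be the standardized version of $Y$, so that $\tilde Y^T\tilde Y=NI$. It follows that

$$\|JM/\Delta-\tilde Y\Lambda\|_F^2=o_P(N),\qquad \Lambda=\tilde Y^TJM/(N\Delta),\qquad \|\Lambda\|\le R.$$

Thus an $R$-Lipschitz linear image of $\hat\nu$, in a space of dimension at most $K-1$, is within $\mathcal W_2$ distance $o_P(1)$ of a measure with $K$ atoms. These atoms have norm at most $R$ and mutual distances at least $1$. Their weights are at least $\pi_0/2$ with probability tending to one. In particular, $T_K\to0$ in probability.

Such atomic measures on $\mathbb R^{K-1}$ form a compact family. We claim that this family has positive $\mathcal W_b$ distance from $\mathcal M_{K-1}$. Otherwise, some sequence in $\mathcal M_{K-1}$ would converge weakly to a measure with $K$ atoms. Along a subsequence, its components with nonvanishing weights would be tight and would converge to finitely supported log-concave measures. Each such measure is a point mass, so the limit would have at most $K-1$ atoms, a contradiction.

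Hence $\hat K\ge K$ with probability tending to one. Together with (i), this proves consistency. ∎

*Proof of Proposition 4.1.* Let $\xi\sim N(0,1)$, and let $b$ be $|\xi|$ clipped to the interval $[1/\log N,\log N]$. Put $\beta=\mathbb E(\xi^2/b)$, which tends to $\mathbb E|\xi|>0$. Let $\gamma$ be an independent standard Gaussian vector of dimension $N^{10}$. Define $P_N$ as the law of

$$x=\big(\xi,\ N^{-5}\sqrt{N^3-N\beta b}\;\gamma\big).$$

A linear image of dimension at most $N$ involves only $\xi$ and a projection of $\gamma$ of dimension at most $N$. Deleting the term $N\beta b$ makes $x$ Gaussian. Given $\xi$, this deletion changes the variance of the noise by a factor $1+O(N^{-2}\log N)$. Pinsker's inequality bounds the total variation distance between the two images by $O(N^{-3/2}\log N)$, which is at most $1/N$ for large $N$.

For the sample, put

$$\boldsymbol\xi=(\xi_i)_{i\le N},\qquad v_i=\xi_i/b_i,\qquad \hat\beta=\boldsymbol\xi^Tv/N,\qquad A=N\hat\beta\operatorname{diag}(b_i)-\boldsymbol\xi\boldsymbol\xi^T .$$

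We have $\hat\beta=\beta+O_P(N^{-1/2})$. The Gram matrix of the vectors $N^{-5}\gamma_i$ is $I+O_P(N^{-4})$ in operator norm. Therefore

$$XX^T=N^3I-A+O_P(\sqrt N\log N).$$

Now $Av=0$. By interlacing, every other eigenvalue of $A$ is at least $N\hat\beta/\log N$. Also $N^{-1}\|v-\operatorname{sign}\boldsymbol\xi\|^2\to0$ in probability, and $\bar v=O_P(N^{-1/2})$ by symmetry. Hence

$$\frac{(Jv)^TA(Jv)}{\|Jv\|^2}=\frac{\bar v^2\,\mathbf 1^TA\mathbf 1}{\|Jv\|^2}=O_P(\log N).$$

The leading unit eigenvector $u$ of $B$ maximizes $u^TXX^Tu$ over unit vectors in $\mathbf 1^\perp$. Comparing it with $Jv/\|Jv\|$ gives $u^TAu=O_P(\sqrt N\log N)$, which is $o_P(N/\log N)$. Thus $u=\pm v/\|v\|+o_P(1)$, and the claim follows. ∎

## References

Abbe, E., Fan, J., and Wang, K. (2022), "An $\ell_p$ Theory of PCA and Spectral Clustering," *Annals of Statistics*, 50, 2359–2385.

Bai, Z., and Zhou, W. (2008), "Large Sample Covariance Matrices Without Independence Structures in Columns," *Statistica Sinica*, 18, 425–442.

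Biane, P. (1997), "On the Free Convolution with a Semi-circular Distribution," *Indiana University Mathematics Journal*, 46, 705–718.

Bickel, P. J., Kur, G., and Nadler, B. (2018), "Projection Pursuit in High Dimensions," *Proceedings of the National Academy of Sciences*, 115, 9151–9156.

Bizeul, P., Klartag, B., and Lehec, J. (2026), "Presenting a Proof of the Kannan–Lovász–Simonovits Conjecture," arXiv:2610.05474.

Bloemendal, A., Knowles, A., Yau, H.-T., and Yin, J. (2016), "On the Principal Components of Sample Covariance Matrices," *Probability Theory and Related Fields*, 164, 459–552.

Carbery, A., and Wright, J. (2001), "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$," *Mathematical Research Letters*, 8, 233–248.

Chen, G., and Lyu, X. (2026), "Tracy–Widom Law for Sample Covariance Matrices under Quadratic Form Concentration," arXiv:2610.41416.

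El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013), "On Robust Regression with High-Dimensional Predictors," *Proceedings of the National Academy of Sciences*, 110, 14557–14562.

Gassiat, É., and Naulet, Z. (2026), "Minimax Estimation of the Order of Separated Gaussian Location Mixtures," arXiv:2612.04129.

Guo, F. R., and Shah, R. D. (2023), "Rank-Transformed Subsampling: Inference for Multiple Data Splitting and Exchangeable p-Values," arXiv:2301.02739.

Hellton, K. H., and Thoresen, M. (2017), "When and Why Are Principal Component Scores a Good Tool for Visualizing High-Dimensional Data?" *Scandinavian Journal of Statistics*, 44, 581–597.

Jung, S. (2017), "Adjusting Systematic Bias in High Dimensional Principal Component Scores," arXiv:1708.05026.

Lee, S., Zou, F., and Wright, F. A. (2010), "Convergence and Prediction of Principal Component Scores in High-Dimensional Settings," *Annals of Statistics*, 38, 3605–3629.

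Letwin, B. (2026), "The KLS Constant Is $O(\log^{1/4}n)$," arXiv:2607.24164.

Liu, Y., Hayes, D. N., Nobel, A., and Marron, J. S. (2008), "Statistical Significance of Clustering for High-Dimension, Low-Sample Size Data," *Journal of the American Statistical Association*, 103, 1281–1293.

Ma, R., and Misiakiewicz, T. (2026), "The Anisotropic Local Law for Sample Covariance Matrices under Quadratic-Form Concentration," arXiv:2609.09440.

Montanari, A., and Zhou, K. (2022), "Overparametrized Linear Dimensionality Reductions: From Projection Pursuit to Two-Layer Neural Networks," arXiv:2206.06526.

Saumard, A., and Wellner, J. A. (2014), "Log-Concavity and Strong Log-Concavity: A Review," *Statistics Surveys*, 8, 45–114.

Shen, H., Bhamidi, S., and Liu, Y. (2024), "Statistical Significance of Clustering with Multidimensional Scaling," *Journal of Computational and Graphical Statistics*, 33, 219–230.

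Tibshirani, R., Walther, G., and Hastie, T. (2001), "Estimating the Number of Clusters in a Data Set via the Gap Statistic," *Journal of the Royal Statistical Society, Series B*, 63, 411–423.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Zhong, X., Su, C., and Fan, Z. (2022), "Empirical Bayes PCA in High Dimensions," *Journal of the Royal Statistical Society, Series B*, 84, 853–878.
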